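# INVERSE SPANNING TREE PROBLEM: A SHORT PROOF AND A QUADRATIC ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The inverse spanning tree problem asks for the smallest change of the arc costs, in the unweighted $L_1$ norm, that makes a prescribed spanning tree a minimum one. Sokkalingam, Ahuja and Orlin showed that on a simple graph with $n$ nodes this problem and its dual assignment problem can be solved in $O(n^3)$ time. We give a short direct proof. A single greedy loop tries to assign arcs to tree arcs, and whenever an attempt fails, the cost of the rejected arc becomes the new cost of the arcs that are newly found to block it. Optimality follows from the order in which these events occur. The only result we cite in the proof is the path optimality condition for spanning trees. We also show that the same loop can be run in $O(n^2)$ time on simple graphs.

## 1. INTRODUCTION

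In an inverse optimization problem a solution is prescribed, and the costs are to be changed as little as possible so as to make it optimal. Here the data are an undirected graph $G=(N,A)$ with $n$ nodes and $m$ arcs, a spanning tree $T$, and a real cost vector $c$. We seek a vector $d$ for which $T$ is a minimum spanning tree and $\|d-c\|=\sum_{e\in A}|d_e-c_e|$ is least. Throughout, $G$ has no loops or parallel arcs, and comparing or copying costs takes unit time.

Sokkalingam, Ahuja and Orlin [1996, Theorem 1] solved this problem, together with its dual, an unbalanced assignment problem, in $O(n^3)$ time. They convert the dual to a minimum cost flow problem, accelerate the successive shortest path algorithm by two changes to Dijkstra's algorithm and a family of heaps, and recover $d$ from the node potentials. Ahuja and Orlin [2000] obtained $O(n^2\log n)$ time by treating the dual as a node weighted matching problem. Hochbaum [2003] obtained the same bound within a treatment of convex deviations. Dell'Amico, Maffioli and Malucelli [2003] solved the problem for all matroids, with a bound that is $O(n^3)$ for graphs. They define an auxiliary *base-matroid* through saturated closed sets, optimize over it, and compute primal and dual solutions of a linear programming formulation. Bérczi, Mendoza-Cadena and Soto [2025] give a recent account of the reduction to weighted bipartite matching.

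In this paper, we prove the $O(n^3)$ bound for both problems with one loop, which writes down $d$ as it runs. The proof rests on one observation: the loop always selects the cheapest member of a shrinking set of arcs, so the values it writes never decrease. This gives both the feasibility and the optimality of $d$. We never have to show that an intermediate assignment is optimal, and there is no separate step to recover $d$. As a result, the proof needs no strong duality, flows, node potentials, matroid theory, sorting or heaps. We do not treat the weighted and minimax variants.

The ingredients of the loop are not new. Augmenting paths and the discarding of failed searches are classical in matching theory (Kuhn [1955], Edmonds [1965]), and the order of selection is that of Kruskal [1956]. The closest earlier works are Dell'Amico et al. [2003], in whose terms our assignment is a greedily built base of the base-matroid, and Ahuja and Orlin [2000]. As we recall them, both discard failed searches, and the latter also uses the tree to perform a search in $O(n)$ time, as our Lemma 3 does. Our contribution is the direct argument of Section 3 and, secondarily, the removal of the logarithm from the $O(n^2\log n)$ bound.

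Section 2 gives a sufficient condition for optimality. Section 3 presents the algorithm and completes the proof of the $O(n^3)$ bound. Section 4, which that proof does not need, gives the $O(n^2)$ implementation.

## 2. A LOWER BOUND FROM THE ASSIGNMENT PROBLEM

In this section, we state the assignment problem and show how it certifies that a cost vector is optimal.

For an arc $e\in A$, let $P_e$ be the set of tree arcs on the path in $T$ between the ends of $e$. In particular, $P_e=\{e\}$ for a tree arc $e$. The path optimality condition (Ahuja, Magnanti and Orlin [1993, Chapter 13]) states that $T$ is a minimum spanning tree for $d$ if and only if

$$d_i\le d_j\quad\text{for every nontree arc } j \text{ and every } i\in P_j. \tag{1}$$

The *unbalanced assignment problem* has a variable $x_{ij}$ for each pair $(i,j)$ in (1). In maximization form it reads

$$\text{Maximize }\sum_{(i,j)}(c_i-c_j)x_{ij}\quad\text{subject to}\quad \sum_j x_{ij}\le 1\ \text{ for all } i,\quad \sum_i x_{ij}\le 1\ \text{ for all } j,\quad x\ge 0. \tag{2}$$

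An *assignment* is a one-to-one map $\sigma$ from a subset of $T$ into $A$ such that $i\in P_{\sigma(i)}$. We call $\sigma(i)$ the *occupant* of $i$. Note that a tree arc can occupy only itself. A tree arc with no occupant is *vacant*, and a nontree arc that occupies nothing is *free*.

**Lemma 1.** *Let $\sigma$ be an assignment with no vacant arc. Suppose that $d$ satisfies (1) and*

$$c_{\sigma(i)}\le d_{\sigma(i)}=d_i\le c_i\quad\text{for every } i\in T, \tag{3a}$$

$$d_j=c_j\quad\text{for every free arc } j. \tag{3b}$$

*Then $d$ solves the inverse spanning tree problem, and the incidence vector of $M=\{(i,\sigma(i)):\sigma(i)\ne i\}$ solves (2).*

**Proof.** Let $d'$ satisfy (1) and let $x$ be feasible for (2). For each pair in (1) we have $c_i-c_j\le(c_i-d'_i)+(d'_j-c_j)$. Hence

$$\sum_{(i,j)}(c_i-c_j)x_{ij}\ \le\ \sum_{(i,j)}\bigl(|d'_i-c_i|+|d'_j-c_j|\bigr)x_{ij}\ \le\ \|d'-c\|. \tag{4}$$

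The pairs in $M$ are disjoint, so its incidence vector is feasible for (2). An arc in none of these pairs is either free or its own occupant, and in both cases (3) shows that its cost is unchanged. By (3a), each pair $(i,j)\in M$ contributes exactly $c_i-c_j$ to $\|d-c\|$. Thus $M$ and $d$ make the two ends of (4) equal, and both are optimal. ♦

## 3. SOLVING THE TWO PROBLEMS TOGETHER

In this section, we construct $\sigma$ and $d$ as required by Lemma 1.

The algorithm maintains an assignment $\sigma$ and a set $F$ of *fixed* tree arcs. From each occupied tree arc $i$ we draw a directed *link* to every arc of $P_{\sigma(i)}$, that is, to every place where its occupant could go. The *eligible* arcs are the unfixed tree arcs and the free arcs $j$ with $P_j\not\subseteq F$.

**Algorithm.** Start with $d=c$, with $F=\emptyset$, and with all tree arcs vacant. While $F\ne T$, select an eligible arc $e$ with least $c_e$, find the set $R\supseteq P_e$ of tree arcs reachable from $P_e$ along links, and perform one of two steps.

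- *Augment.* If $R$ contains a vacant arc, take a simple path $i_0,\dots,i_k$ along links, with $k\ge0$, from an arc $i_0\in P_e$ to a vacant arc $i_k$. Move the occupants of $i_0,\dots,i_{k-1}$ one place forward, and let $e$ occupy $i_0$.
- *Fix.* Otherwise, set $d_i$ and $d_{\sigma(i)}$ to $c_e$ for every $i\in R\setminus F$, and add $R$ to $F$.

An eligible arc exists as long as $F\neq T$. In an augmentation, $e$ is not already an occupant, because the only eligible occupants are tree arcs occupying themselves, and for these $R=\{e\}$ has no vacant arc. So $\sigma$ remains an assignment, and an arc that becomes an occupant remains one.

**Property 1.** *After every iteration, all fixed arcs are occupied and no link leaves $F$. The occupant of a fixed arc never changes. The algorithm stops within $2(n-1)$ iterations.*

**Proof.** We use induction on the iterations. A fixing step adds to $F$ a set $R$ that has no vacant arc and that no link leaves. An augmenting path ends at a vacant arc, so it cannot meet $F$, and the occupants and links of fixed arcs stay as they are. Finally, each augmentation reduces the number of vacant arcs, and each fixing step enlarges $F$ because $P_e\not\subseteq F$. ♦

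**Lemma 2.** *The final $\sigma$ and $d$ satisfy the hypotheses of Lemma 1.*

**Proof.** Call $c_e$ the *level* of an iteration that selects $e$. The set of eligible arcs only shrinks, so the levels never decrease. By Property 1, no arc is vacant at the end, and for each $i\in T$ both $d_i$ and $d_{\sigma(i)}$ equal the level of the iteration that fixed $i$.

In that iteration $i$ was eligible, so $d_i\le c_i$. Its occupant had been selected earlier, so $c_{\sigma(i)}\le d_i$. This proves (3a). An arc that is free at the end was always free, so its cost was never changed. This proves (3b).

To prove (1), let $j$ be a nontree arc and let $i\in P_j$. If $j$ is free at the end, then it was eligible in the iteration that fixed $i$, so $d_i\le c_j=d_j$. Otherwise $j=\sigma(h)$ for some tree arc $h$. When $h$ was fixed it had a link to $i$, so by Property 1 the arc $i$ was fixed no later than $h$. Hence $d_i\le d_h=d_j$. ♦

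It remains to count the work in an iteration. We have $P_j\subseteq F$ exactly when the ends of $j$ lie in the same component of the forest $(N,F)$. So we can select $e$ in $O(n+m)$ time by labeling these components and scanning all arcs. We list the links out of each occupied arc by one $O(n)$ search of $T$. A graph search along these $O(n^2)$ links then finds $R$ and, if there is one, an augmenting path. Augmenting or fixing takes $O(n)$ time. Since $m=O(n^2)$, each of the at most $2(n-1)$ iterations takes $O(n^2)$ time. Together with Lemmas 1 and 2, this gives the main result.

**Theorem 1.** *On a simple graph with $n$ nodes and arbitrary real costs, the algorithm solves both the unbalanced assignment problem and the inverse spanning tree problem in $O(n^3)$ time.*

As in the original proof, the absence of parallel arcs is used only through $m=O(n^2)$. Note also that the algorithm only compares and copies costs. Every entry of $d$ is therefore an entry of $c$, and $d$ is integral whenever $c$ is.

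## 4. IMPROVED IMPLEMENTATION

In this section, we speed up the search and the selection without changing the algorithm.

**Lemma 3.** *The set $R$, and an augmenting path if there is one, can be found in $O(n)$ time.*

**Proof.** Root $T$ at an end of $e$ and mark the arcs of $P_e$. The marked arcs will always form a subtree $S$ containing the root. Scan each marked arc $i$ once, as follows. If $i$ has an occupant $(u,v)$, climb toward the root from $u$, and then from $v$, each time stopping at the first node already in $S$. Mark the arcs climbed and record $i$ as their predecessor.

Since $i$ is marked and lies on $P_{\sigma(i)}$, the node of that path nearest the root is in $S$. Neither climb passes this node, and all arcs between a stopping point and the root are already marked. So the scan marks exactly the unmarked arcs of $P_{\sigma(i)}$. The procedure is therefore an ordinary graph search along links: it marks $R$, and the predecessors give a simple path from $P_e$ to any arc of $R$. Each tree arc is marked at most once and scanned at most once, so the time is $O(n)$. ♦

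For the selection we use a table of cheapest connections, a familiar device in spanning tree algorithms for dense graphs.

**Lemma 4.** *All the selections can be made in $O(n^2)$ total time.*

**Proof.** Label each node $u$ with its component $K_u$ in $(N,F)$. For each component $K$ and node $v$, keep a cheapest free arc $b(K,v)$ joining $v$ to a node of $K$, if there is one. Keep also a cheapest arc $\mu(K)$ among the $b(K,v)$ with $v\notin K$. These data take $O(n^2)$ time to initialize. A cheapest eligible arc is found in $O(n)$ time among the arcs $\mu(K)$ and the unfixed tree arcs.

Two kinds of event require an update, and each occurs at most $n-1$ times.

(i) A tree arc enters $F$, and two components merge. We relabel their nodes, take the entrywise minimum of their rows of $b$, and compute $\mu$ for the new component. No other row changes.

(ii) A free arc $(u,v)$ becomes an occupant. Only the entries $b(K_u,v)$ and $b(K_v,u)$ can change. We recompute them by scanning the fewer than $n$ arcs at each of $v$ and $u$, and then recompute $\mu(K_u)$ and $\mu(K_v)$.

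Each update takes $O(n)$ time. ♦

There are at most $2(n-1)$ iterations, so Lemmas 3 and 4 yield the following bound, which is linear in the size of the input when $m=\Omega(n^2)$.

**Theorem 2.** *On a simple graph with $n$ nodes and arbitrary real costs, the unbalanced assignment problem and the inverse spanning tree problem can both be solved in $O(n^2)$ time.*
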